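# On the number of outliers that PCA can tolerate from a single random partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Product-PCA (PPCA) splits a sample at random and combines the two subsample covariance matrices. In high dimensions it resists outliers better than PCA, but it misses some spikes that PCA detects. We determine, up to a factor $\log n$, how many outliers any procedure based on these two matrices can tolerate. The clean data are Gaussian, with $p/n\to c\in(0,\infty)$ and finitely many fixed spikes. The outliers are independent of the clean data and of the partition, and are nearly orthogonal to the signal space. Their sizes and mutual angles are arbitrary. We construct a procedure, with tuning constants placed between the bulk edge and the sample spikes, that asymptotically reproduces outlier-free PCA for all spikes above the PCA threshold in the presence of $o(n^{2/3}/\log n)$ outliers. It uses a subsample whose size is random and of order $n^{2/3}$. Conversely, under the simple spiked model, no procedure and no law of the subsample size can tolerate $K\gg n^{2/3}$ outliers. For a non-random size the limit is of order $\sqrt n$, and for the equal partition two outliers already rule out consistent rank estimation.

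**Key words:** high-dimensionality, lower bound, ordering-robustness, product-PCA, random partition, spiked model.

## 1 Introduction

Principal component analysis (PCA) estimates the leading eigenspace of a covariance matrix. Let $\Sigma$ be a $p\times p$ covariance matrix with eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$ and eigenvectors $\gamma_1,\dots,\gamma_p$. In a spiked model the first $r$ eigenvalues stand apart from the rest, and the targets are $r$ and
$$\mathcal S_r=\operatorname{span}(\gamma_1,\dots,\gamma_r).$$
Outliers among the observations $X_1,\dots,X_n$ create false spikes. These inflate the estimated rank and may be ordered ahead of the true spikes.

Building on Yata and Aoshima (2010), Hung and Huang (2023) proposed product-PCA (PPCA) as a remedy. It splits the sample at random into two blocks, forms their covariance matrices $\widehat S_1$ and $\widehat S_2$, and takes the singular value decomposition of $\widehat S_1^{1/2}\widehat S_2^{1/2}$. Hung, Yeh and Huang (2024) analyzed PPCA when $p/n\to c$. With unit noise variance, they showed that PPCA separates a spike from the bulk only above $\lambda^*=(1+c+\sqrt{c^2+4c})^{1/2}$, whereas PCA does so above $\lambda'=1+\sqrt c$. In return, an outlier must be larger to create a false spike in PPCA than in PCA. Their robustness analysis treats a fixed number of outliers, orthogonal to the signal and to one another, and it favors the equal partition.

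Two later studies are close to ours. Hung, Jou, Huang and Eguchi (2025) aggregate many blocks by a harmonic mean. At the population level, with contamination confined to one block, this keeps a sufficiently strong spike ahead of an outlier of any size. Li, Li and Yao (2026) add an artificial mean shift to the individual observations and keep the eigenvalues that move by only $O(n^{-1/2})$. They allow a positive fraction of contaminated observations, but a fixed number of randomly oriented shifts. Neither study asks what is possible from the two matrices that PPCA uses. The usual median-of-means argument (see Lugosi and Mendelson, 2019) suggests that little is possible, since it needs more blocks than outliers.

The aim of this work is to answer that question for Gaussian clean data. We keep the assumption that the outliers are nearly orthogonal to the signal, and we take them independent of the clean data and of the partition. Their number $K$ may diverge, and their sizes and mutual angles are unrestricted. We show that the critical number of outliers is $n^{2/3}$, up to a factor $\log n$. Below this number, a suitably tuned procedure loses neither the threshold nor the first-order accuracy of PCA. The main device is to randomize the *size* of the partition.

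The paper is organized as follows. Section 2 gives the procedure and the lower bounds. Section 3 compares them with the properties of PPCA. Section 4 contains a discussion. All proofs are in the Appendix.

## 2 Asymptotic Properties of Two-Block Procedures

Independently of the data, draw an integer $n_1\in\{1,\dots,n-1\}$ and then a uniformly random subset of $n_1$ observations. This subset is block 1, and the other $n_2=n-n_1$ observations form block 2. Let $\widehat S_\ell$ be the average of $X_iX_i^\top$ over block $\ell$. A *two-block procedure* is any function, possibly randomized, of $(n_1,\widehat S_1,\widehat S_2)$. Both PPCA and PCA are of this kind.

For an integer $N\le n/2$, we consider two designs and attach a number $K^*$ to each:
$$
\begin{aligned}
&\text{fixed design:}&& n_1=N, && K^*=\min\{N,\ n/N\};\\
&\text{random design:}&& n_1 \text{ uniform on the integers in }(N/2,N], && K^*=\min\{N,\ n/\sqrt N\}.
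\end{aligned}
$$

For a distribution $H$ with compact support $\mathcal S(H)\subset(0,\infty)$, define, for $\lambda>\sup\mathcal S(H)$,
$$\psi(\lambda)=\lambda\Big\{1+c\int\frac{t}{\lambda-t}\,dH(t)\Big\}.$$
The PCA threshold $\lambda'$ is the infimum of those $\lambda$ at which $\psi$ has positive derivative. Put $b'=\psi(\lambda'+)$.

Let $\mathcal O$ be the unknown index set of the outliers, with $|\mathcal O|\le K$ and $K\ge1$. We use the following conditions.

- **(C1)** The clean observations $X_i$, $i\notin\mathcal O$, are i.i.d. $N(0,\Sigma)$, and $p/n\to c\in(0,\infty)$.
- **(C2)** The empirical spectral distribution of $\Sigma$ converges to $H$, and $\max_{j>r}\operatorname{dist}(\lambda_j,\mathcal S(H))\to0$. The rank $r\ge0$ and the spikes $\lambda_1\ge\cdots\ge\lambda_r>\lambda'$ are fixed.
- **(C3)** The outliers are independent of the clean observations, and their components in $\mathcal S_r^\perp$ are arbitrary. Given these components, each vector $\xi_j=(\gamma_j^\top X_i)_{i\in\mathcal O}$, $j\le r$, satisfies $\mathbb E\,\xi_j\xi_j^\top\preceq C_0I$ for a constant $C_0$.

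Condition (C3) covers all fixed outliers in $\mathcal S_r^\perp$. It also covers independent mean-shift outliers $X_i\sim N(\mu_i,\Sigma)$ with $\mu_i\perp\mathcal S_r$. We speak of the generalized spiked model (GSM) when $H$ is arbitrary, and of the simple spiked model (SSM) when all non-spiked eigenvalues equal 1.

Our benchmark is the oracle PCA of the clean observations, with leading eigenvalues $\widetilde\Lambda=\operatorname{diag}(\widetilde\lambda_1,\dots,\widetilde\lambda_r)$ and eigenvectors $\widetilde\Gamma=[\widetilde\gamma_1,\dots,\widetilde\gamma_r]$. We use two known facts (Bai and Silverstein, 1998; Bai and Yao, 2012). Under (C1)–(C2), $\widetilde\lambda_j\to\psi(\lambda_j)>b'$ in probability for $j\le r$. Also, after $\mathcal S_r$ is projected out, the clean sample covariance matrix has norm at most $b'+o_p(1)$.

### 2.1 The case of GSM

Choose constants
$$b'<\tau_0<\tau_1<\tau_2<\psi(\lambda_r),\tag{1}$$
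where the last inequality is void if $r=0$. Any $\lambda_r>\lambda'$ is covered by taking $\tau_2$ close enough to $b'$. Let $\phi$ be a fixed nondecreasing $C^\infty$ function that equals 0 on $[0,\tau_1]$ and 1 on $[\tau_2,\infty)$. Put
$$h(x)=\phi(x)/x,\qquad q=\tau_0/\tau_1,\qquad \varepsilon=\sqrt{(\log n)/N},$$
with $h(0)=0$. For a positive semidefinite matrix $M$ with eigenvalues $f_j$, let $x(M)$ be the unique root in $[1,\infty)$ of
$$x=1+\frac1{n_1}\sum_j\frac{f_j\wedge q}{x-f_j\wedge q}.\tag{2}$$

The procedure, which we call *quotient-PCA* (QPCA), has two steps.

1. Form the pooled matrix $\widehat S=(n_1\widehat S_1+n_2\widehat S_2)/n$ and the quotient $\widehat Q=h(\widehat S)^{1/2}\,\widehat S_1\,h(\widehat S)^{1/2}$.
2. Keep the eigenvectors of $\widehat Q$ whose eigenvalues lie within $\varepsilon$ of $x(\widehat Q)$. Let $\widehat r$ be their number and $\widehat\Gamma$ the matrix they form.

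The idea is that a true spike is spread over all observations, so block 1 carries its proportional share and the quotient is close to 1. Equation (2) corrects the bias caused by the other directions, in the spirit of Bai and Ding (2012). A false spike can have the same quotient only if the outliers happen to match $n_1$.

**Theorem 1.** *Assume GSM, conditions (C1)–(C3) and (1). Under either design, if $K\log n=o(K^*)$, we have the following results.*

*(a) $\mathbb P(\widehat r=r)\to1$.*

*(b) $\|\widehat\Gamma\widehat\Gamma^\top-\widetilde\Gamma\widetilde\Gamma^\top\|\to0$ in probability.*

*(c) The eigenvalues of $\{\widehat\Gamma^\top h(\widehat S)\widehat\Gamma\}^{-1}$ converge in probability to $\psi(\lambda_1),\dots,\psi(\lambda_r)$.*

*In particular, the random design with $N=\lfloor n^{2/3}\rfloor$ tolerates $K=o(n^{2/3}/\log n)$ outliers.*

Although block 1 may contain a vanishing fraction of the data, the accuracy in (b) is that of PCA on the whole clean sample.

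### 2.2 The case of SSM

We now show that $K^*$ cannot be improved, even when the noise is white and the spike is known and large. Fix any $\lambda>1$. Let $\mathcal P_0$ and $\mathcal P_1$ be the sets of data distributions that satisfy (C1) and (C3) with $C_0=1$ and at most $K$ outliers. In $\mathcal P_0$ we take $\Sigma=I$ and $r=0$. In $\mathcal P_1$ we take $\Sigma=I+(\lambda-1)\gamma\gamma^\top$ for some unit vector $\gamma$, and $r=1$.

**Theorem 2.** *Suppose that one of the following holds:*

*(i) the design is the fixed or the random one, and $K/K^*\to\infty$;*

*(ii) the law of $n_1$ is arbitrary, and $K/n^{2/3}\to\infty$.*

*Then every two-block rank estimator $\widehat r$ and every two-block unit vector $\widehat\gamma$ satisfy*
$$\sup_{\mathcal P_0}\mathbb P(\widehat r\ne0)+\sup_{\mathcal P_1}\mathbb P(\widehat r\ne1)\ge1-o(1),\tag{3}$$
$$\inf_{\mathcal P_1}\mathbb E(\widehat\gamma^\top\gamma)^2\to0.\tag{4}$$

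Thus, in the worst case, neither the rank nor the leading direction can be estimated better than by guessing. For the equal partition there is also a finite-sample statement.

**Proposition 1.** *If $n_1=n_2=n/2\ge2$ and $K=2$, the left side of (3) is at least $1/2$ for every two-block rank estimator.*

## 3 Ordering-Robustness and the Choice of Partition

The table lists the critical number of outliers under (C1)–(C3). Achievability is up to a factor $\log n$, and the lower bounds hold already under SSM.

| Size of block 1 | Critical number of outliers |
|---|---|
| $n_1=n/2$ | consistency fails at $K=2$ |
| best non-random size, $n_1\asymp\sqrt n$ | $n^{1/2}$ |
| uniform on $(n/4,n/2]$ | $n^{1/2}$ |
| uniform on $(N/2,N]$ with $N\asymp n^{2/3}$ | $n^{2/3}$ |
| any law | at most of order $n^{2/3}$ |

We make the following observations.

- The loss of the interval $(\lambda',\lambda^*]$ is not a necessary price of robustness. With a random subsample size, QPCA identifies these spikes while discarding outliers of any size. Under SSM the threshold $\lambda'$ cannot be lowered even without outliers, by the contiguity theorem of Onatski, Moreira and Hallin (2013).

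- Hung, Yeh and Huang (2024) favor the equal partition because it tends to divide the outliers evenly, which helps PPCA when the outliers are mutually orthogonal. The conclusion reverses when outliers may share a direction. An evenly divided pair can then be indistinguishable from a true spike, and this is the event used in Proposition 1.

- The exponent $2/3$ balances two obstructions. If $K\gg N$, block 1 is too small to locate the true spike among the false ones. On the other hand, a group of about $n/N$ parallel outliers can imitate a spike if it guesses $n_1$ to within $\sqrt N$. About $\sqrt N$ guesses suffice, at a total cost of $n/\sqrt N$ outliers.

## 4 Discussion

Two covariance matrices from one random partition can protect PCA against polynomially many outliers that are nearly orthogonal to the signal, and the best exponent is $2/3$. A factor $\log n$ separates Theorems 1 and 2, and we do not know whether it can be removed. Our proof of Theorem 1 uses the rotation invariance of Gaussian samples, so it does not cover the fourth-moment setting of Hung, Yeh and Huang (2024). The tuning (1) needs a value between the bulk edge and the smallest sample spike. The edge is $(1+\sqrt c)^2$ under SSM, but we have not studied a data-driven choice under GSM. The critical exponent for three or more blocks is also left open.

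## Appendix A: Proof of Theorem 1

### A.1 Notation

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Write $m=n_1$, $\delta=K/n$ and $k=KN/n$. Under either design,
$$K\log n=o(N),\qquad k\log n=o(\sqrt N),\qquad \delta=o(\varepsilon),\qquad\varepsilon\to0.\tag{5}$$
Under the fixed design we also have $k\to0$.

Let $\mathbf X=[X_1,\dots,X_n]$, and let $\mathbf X_0$ be its projection onto $\mathcal S_r^\perp$. Put
$$\Xi=n^{-1/2}\mathbf X^\top[\gamma_1,\dots,\gamma_r],\qquad G_0=\mathbf X_0^\top\mathbf X_0/n,\qquad G=\mathbf X^\top\mathbf X/n=G_0+\Xi\Xi^\top,$$
and $\Phi=\phi(G)$, $\Phi_0=\phi(G_0)$, $\Delta=\Phi-\Phi_0$. Let $P_c$ be the projection of $\mathbb R^n$ onto the clean coordinates.

Fix $\tau\in(b',\tau_0)$. We condition throughout on the event $\|P_cG_0P_c\|\le\tau$, whose probability tends to 1. On it, $\operatorname{rank}\Phi_0\le K$ by interlacing. The conditioning preserves two properties. First, $\mathbf XO$ has the law of $\mathbf X$ for every $O$ in the group $\mathbb O$ of orthogonal matrices that fix the basis vectors $e_i$, $i\in\mathcal O$. Second, if $\mathbb E_0$ denotes expectation given $\mathbf X_0$ and the partition, then (C1) and (C3) give $\mathbb E_0\Xi\Xi^\top\preceq Cn^{-1}I$.

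Let $J$ be the $m\times n$ matrix with rows $\sqrt{n/m}\,e_i^\top$, for $i$ in block 1. Then $JJ^\top=(n/m)I$ and $\mathbb EJ^\top J=I$. Hence, for a matrix $M$ independent of the partition (symmetric in the second bound),
$$\|JM\|_F=O_p(\|M\|_F),\qquad\|JMJ^\top\|_1=O_p(\|M\|_1).\tag{6}$$
With $\mathcal K=h(\widehat S)^{1/2}\mathbf X/\sqrt n$, we have $\widehat Q=\mathcal KJ^\top J\mathcal K^\top$ and $\mathcal K^\top\mathcal K=\Phi$. So $\widehat Q$ has the same nonzero eigenvalues as $F=J\Phi J^\top$. Put $F_0=J\Phi_0J^\top$ and $x_0=x(F_0)$, and note that $x_0=1+O(K/N)$.

### A.2 Separating the signal from the outliers

**Lemma 1.** *There is a finite measure $\mu$, depending only on $\phi$, such that*
$$\Delta=\int B_s\Theta_sB_s'^\top\,d\mu(s),\qquad\|\Theta_s\|\le1,$$
*where each of $B_s$ and $B_s'$ has the form $f(G_0)\Xi$ for a non-random complex function $f$ with $|f|\le1$. Consequently, if $M$ is a function of $\mathbf X_0$ and the partition,*
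$$\mathbb E_0\|MB_s\|_F^2+\mathbb E_0\|MB_s'\|_F^2\le C\|M\|_F^2/n.\tag{7}$$

*Proof.* Let $Z=(I+G)^{-1}$, $Z_0=(I+G_0)^{-1}$ and $\Theta=(I+\Xi^\top Z_0\Xi)^{-1}$. Then $D=Z-Z_0=-Z_0\Xi\Theta\Xi^\top Z_0$. Moreover $\|\Theta\|\le1$ and $\|Z_0\Xi\Theta\|^2\le\|\Theta(\Theta^{-1}-I)\Theta\|\le1$.

We can write $\phi(x)=\chi(1/(1+x))$ with $\chi\in C_c^\infty(\mathbb R)$. Hence $\Delta=\int(e^{itZ}-e^{itZ_0})\widehat\chi(t)\,dt$ with $\widehat\chi$ rapidly decreasing. Two applications of Duhamel's formula give
$$e^{itZ}-e^{itZ_0}=it\int_0^1e^{iutZ_0}De^{i(1-u)tZ_0}du-t^2\iint_{u,v\ge0,\ u+v\le1}e^{iutZ_0}De^{i(1-u-v)tZ}De^{ivtZ_0}\,du\,dv.$$
Both integrands have the stated form. The middle factors are $\Theta$ and $\Theta\Xi^\top Z_0e^{i(1-u-v)tZ}Z_0\Xi\Theta$, up to phases. The bound (7) follows from $\mathbb E_0\Xi\Xi^\top\preceq Cn^{-1}I$. ∎

Let $\mathcal W$ be spanned by the range of $\Phi_0$ and the vectors $e_i$ and $G_0e_i$, $i\in\mathcal O$. Its dimension is at most $3K$. Let $\Pi$ be the projection onto $\mathcal W$, and $\Pi^\perp=I-\Pi$. Let the $n\times r$ matrix $V$ be a uniformly chosen orthonormal basis of the leading $r$-dimensional eigenspace of $\Pi^\perp\Phi\Pi^\perp$ on $\mathcal W^\perp$, with ties broken uniformly at random. Finally, let $\widetilde\Gamma\widetilde\Lambda^{1/2}\widetilde V^\top$ be the leading rank-$r$ part of $\mathbf XP_c/\sqrt n$, and put $V'=\Pi^\perp\widetilde V$. Normalizing the oracle by $n$ does not change its limits.

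**Lemma 2.** *(a) $\|\widetilde V-V'\|_F$ and $\|GV'-V'\widetilde\Lambda\|_F$ are $O_p(\sqrt\delta)$.*

*(b) $\widetilde V=V\Omega+o_p(1)$ for an orthogonal $r\times r$ matrix $\Omega$, and*
$$\|\Phi-\Phi_0-VV^\top-\Pi\Delta\Pi^\perp-\Pi^\perp\Delta\Pi\|_1=O_p(\delta).$$

*(c) Given $(\Pi,\Phi_0,\Pi B_s,J)$, the matrix $V$ is a uniform orthonormal $r$-frame in $\mathcal W^\perp$.*

*Proof.* (a) Apply Lemma 1 with $(P_cG_0P_c,P_c\Xi)$ in place of $(G_0,\Xi)$. With probability tending to 1, the resulting difference is $\phi(P_cGP_c)=\widetilde V\widetilde V^\top$. By (7), $\|\Pi\widetilde V\|_F^2=O_p(\delta)$.

For $v\perp\mathcal W$, the definition of $\mathcal W$ gives $Gv=P_cGP_cv+(I-P_c)\Xi\Xi^\top v$. Here $\|(I-P_c)\Xi\|_F=O_p(\sqrt\delta)$, while $\|\Xi\|$ and $\|P_cGP_c\|$ are $O_p(1)$. This proves the second bound.

(b) Lemma 1 gives $\|\Pi\Delta\Pi\|_1=O_p(\delta)$. Interlacing and the monotonicity of $\phi$ give $\operatorname{tr}\Delta\le r$. Hence $\operatorname{tr}\Pi^\perp\Phi\Pi^\perp\le r+O_p(\delta)$.

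By (1), with probability tending to 1 we have $1-\phi(x)\le C(x-\widetilde\lambda_j)^2$ for all $x\ge0$ and $j\le r$. So (a) implies
$$V'^\top\Phi V'=I_r+O_p(\delta).\tag{8}$$
The eigenvalues of $\Pi^\perp\Phi\Pi^\perp$ lie in $[0,1]$, and by (8) the largest $r$ of them sum to at least $r-O_p(\delta)$. Therefore $\|\Pi^\perp\Phi\Pi^\perp-VV^\top\|_1=O_p(\delta)$, which gives the decomposition. Combined with (8), it also gives $\|V^\top\widetilde V\|_F^2=r-O_p(\delta)$, and hence the first claim.

(c) Given $\mathbf X$, let $O$ be Haar distributed on the orthogonal matrices that fix $\mathcal W$ pointwise. Then $\mathbf XO$ has the law of $\mathbf X$. To see this, write $\mathbf X=\mathbf X'O_1$, where $\mathbf X'$ is a copy of $\mathbf X$ and $O_1$ is independent and Haar on $\mathbb O$. Since $\mathcal W(\mathbf X)=O_1^\top\mathcal W(\mathbf X')$, we may take $O=O_1^\top O'O_1$, where $O'$ is drawn in the same way from $\mathbf X'$. Then $\mathbf XO=\mathbf X'O'O_1$, and $O'O_1$ is Haar on $\mathbb O$ given $\mathbf X'$.

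Replacing $\mathbf X$ by $\mathbf XO$ leaves $(\Pi,\Phi_0,\Pi B_s,J)$ unchanged and replaces $V$ by $O^\top V$. ∎

### A.3 The outliers avoid the acceptance window

The next lemma is an estimate of the type introduced by Wegner (1981), with the average taken over the size of block 1.

**Lemma 3.** *With probability tending to 1, no eigenvalue $f_j$ of $F_0$ lies within $3\varepsilon$ of $x_0$. Moreover,*
$$\sum_{j:f_j>q}\big(1+|f_j-x_0|^{-1}\big)=o_p(\varepsilon N).\tag{9}$$

*Proof.* Write $\Phi_0=\mathcal A\mathcal A^\top/n$ with $\mathcal A$ of size $n\times K$. By $\mathbb O$-invariance, we may condition on $\mathcal A$ and multiply its clean rows from the left by an independent Haar orthogonal matrix. Since $\phi(x)\le x/\tau_1$, the sum of $aa^\top$ over the clean rows $a$ is at most $n(\tau/\tau_1)I$, and $\tau/\tau_1<q$.

List the rows in a uniformly random order $a_1,\dots,a_n$, independent of $n_1$, and let block 1 consist of the first $n_1$ rows. In this proof $m$ is a running index. Put $T_m=\sum_{i\le m}a_ia_i^\top$. When $n_1=m$, the matrices $F_0$ and $T_m/m$ have the same nonzero eigenvalues. Let $\mathcal F_m$ be generated by the ordering and $a_1,\dots,a_m$. Let $\mathcal H_m\in\mathcal F_m$ be the event that

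- at most $\sqrt N/\log n$ of the first $N$ indices are outliers;
- the clean terms of $T_m$ sum to at most $qmI$;
- the average of $a_ia_i^\top$ over the clean $i>m$ is at most $qI$.

The intersection $\mathcal H$ of these events over $N/2<m\le N$ has probability tending to 1. For the first property, use Markov's inequality and (5). For the other two, write a Haar $K$-frame as $\mathcal Z(\mathcal Z^\top\mathcal Z)^{-1/2}$ with $\mathcal Z$ standard Gaussian. The singular values of an $l\times K$ standard Gaussian matrix, $l\ge K$, lie within $\sqrt K+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=2\sqrt{\log n}$ and a union bound, and use $K+\log n=o(N)$.

On $\mathcal H_m$, the number of eigenvalues of $T_m$ above $qm$ is at most the number of outliers among the first $m$ indices. The mean of the latter is at most $k$. Under the fixed design $k\to0$, and the lemma follows.

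Now consider the random design, and let $y_0=(1-q)/2$. We claim that, uniformly in $|y|\le y_0$,
$$\mathbb E\big[\#\{j:|f_j-x_0-y|\le\varepsilon\}\,\mathbf 1_{\mathcal H}\big]\le C\varepsilon(k+K\varepsilon).\tag{10}$$

*The moving level.* Let $t_j$ be the eigenvalues of $T_m$, and define
$$g_m(z)=z-\sum_{j\le K}\frac{t_j\wedge qm}{z-t_j\wedge qm},\qquad z\ge m.$$
Let $z_m$ solve $g_m(z_m)=m$, so that $z_m=mx_0$ when $n_1=m$. We have $g_{m+1}\le g_m$ on $[m+1,\infty)$ and $1\le g_m'\le1+CK/N$. Hence $z_{m+1}-z_m\ge1-o(1)$. For large $n$, the level $L_m=z_m+ym$ therefore satisfies
$$L_m-qm\ge y_0m,\qquad L_{m+1}-L_m\ge q':=(1+3q)/4>q.$$

*A smoothed count.* Let $\eta=\varepsilon N$, which tends to infinity. For a $K\times K$ symmetric matrix $T$ with eigenvalues $t_j$, put
$$\Psi(T,L)=\sum_j\Big\{\frac\pi2+\arctan\frac{t_j-L}\eta\Big\},\qquad D(T,L)=-\partial_L\Psi=\sum_j\frac{\eta}{(t_j-L)^2+\eta^2}.$$
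Write $\Psi_m$ and $D_m$ for their values at $(T_m,L_m)$, and let $\mathcal R=(T_m-L_m-q'-i\eta)^{-1}$. A bounded shift of $L$ changes $D$ by a factor $1+O(1/\eta)$. Since $\Psi$ decreases in $L$, the rank-one determinant formula gives
$$\Psi_{m+1}\le\Psi(T_{m+1},L_m+q')=\Psi_m-(q'+o(1))D_m+\arg(1+a_{m+1}^\top\mathcal Ra_{m+1}).\tag{11}$$
The last term lies in $[0,\pi]$ by interlacing.

*A clean step.* Suppose that $\mathcal H_m$ holds and that $a=a_{m+1}$ is clean. Given $\mathcal F_m$, the remaining clean rows are still invariant under left rotations. Hence $\mathbb E(aa^\top\mid\mathcal F_m)\preceq qI$. Also, for a unit vector $u$, the variable $u^\top a$ is a multiple of a coordinate of a uniform unit vector, so its even moments are at most those of $N(0,1)$. By Minkowski's inequality, the conditional $L^l$ norm of $a^\top|\mathcal R|a$ is at most $2l\operatorname{tr}|\mathcal R|$. On $\mathcal H_m$,
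$$\operatorname{tr}|\mathcal R|\le CK/N+\sqrt N/(\eta\log n)=o(1/\log n).$$
Markov's inequality with $l=\lceil2\log n\rceil$ shows that $|a^\top\mathcal Ra|=o(1)$ outside an event of conditional probability $n^{-2}$. For $|\zeta|<1$ with $\operatorname{Im}\zeta\ge0$, we have $\arg(1+\zeta)\le\operatorname{Im}\zeta/(1-|\zeta|)$. So the last term of (11) has conditional mean at most $(q+o(1))D_m+\pi n^{-2}$.

*Summation.* Since $q'>q$, there is $c_1>0$ such that, on $\mathcal H_m$,
$$\mathbb E(\Psi_{m+1}\mid\mathcal F_m)\le\Psi_m-c_1D_m+\pi\mathbf 1\{\text{index }m+1\text{ is an outlier}\}+\pi n^{-2}.$$
Sum this over $N/2<m\le N$, stopping when $\mathcal H_m$ first fails. We have $\Psi\ge0$, and at the first value of $m$ we have $\mathbb E\Psi_m\mathbf 1_{\mathcal H_m}\le\pi k+CK\eta/N$. Therefore
$$\sum_{N/2<m\le N}\mathbb ED_m\mathbf 1_{\mathcal H}\le C(k+K\varepsilon).$$
Each eigenvalue counted in (10) contributes at least $1/(2\eta)$ to $D_{n_1}$. Averaging over the uniform $n_1$ proves (10).

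By (5), the right side of (10) tends to 0, which gives the first assertion. Now use (10) at the multiples $y$ of $\varepsilon$. The eigenvalues at distance between $3\varepsilon$ and $y_0$ from $x_0$ contribute $O_p\{(k+K\varepsilon)\log n\}$ to (9). The remaining eigenvalues above $q$ contribute $O_p(k)$. Both terms are $o_p(\varepsilon N)$ by (5). ∎

### A.4 Completion of the proof

If $r=0$, then $F=F_0$ and Lemma 3 proves the theorem. Let $r\ge1$, and put
$$U=JV,\qquad Y=J\Pi\Delta\Pi^\perp J^\top,\qquad F_1=F_0+Y+Y^\top.$$
By Lemma 2(b), (5) and (6),
$$\|F-F_1-UU^\top\|=o_p(\varepsilon).\tag{12}$$
We treat $UU^\top$ by the resolvent method for finite-rank perturbations (Benaych-Georges and Nadakuditi, 2011).

Fix $x=x_0+y\varepsilon$ with $y\in\{0,\pm\frac12,\pm2\}$, and work on the event of Lemma 3. Let $R=(x-F_0)^{-1}$ and $A=|R|^{1/2}$. Then $\|R\|\le1/\varepsilon$. Splitting the spectrum of $F_0$ at $q$ and using (9), we get
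$$\operatorname{tr}|R|=O_p(N),\qquad\|R-I\|_F^2=o_p(N).\tag{13}$$
The same splitting, with (6) and $J\Pi J^\top\preceq(n/m)I$, gives
$$\varsigma:=n^{-1}\|AJ\Pi\|_F^2\le Cn^{-1}\|J\Pi\|_F^2+m^{-1}\sum_{f_j>q}|x-f_j|^{-1}=o_p(\varepsilon).\tag{14}$$
By (9), the definition (2) of $x_0$, and $\operatorname{rank}F_0\le K=o(N)$,
$$\frac1m\operatorname{tr}R=\frac1x\Big(1+\frac1m\sum_j\frac{f_j}{x-f_j}\Big)=\frac{x_0}x+o_p(\varepsilon).\tag{15}$$

**Step 1: the main term.** Let $n'=\dim\mathcal W^\perp=n-O(K)$. For a uniform $r$-frame $V$ in $\mathcal W^\perp$ and a fixed matrix $M$ (symmetric in the second formula), the second and fourth moments of the uniform law give
$$\mathbb E\|V^\top M\|_F^2\le\frac{C\|M\|_F^2}n,\qquad V^\top MV=\frac{\operatorname{tr}(M\Pi^\perp)}{n'}I_r+O_p\Big(\frac{\|M\|_F}n\Big).\tag{16}$$
These apply conditionally, by Lemma 2(c). For $M=J^\top RJ$, we have $\|M\|_F/n=O_p(N^{-1/2})=o_p(\varepsilon)$ and $|\operatorname{tr}(M\Pi)|\le n\varsigma$. Hence (15) gives
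$$U^\top RU=(x_0/x)I_r+o_p(\varepsilon).$$
In the same way, (13) and (16) give $U^\top U=I_r+o_p(1)$, $\|AU\|=O_p(1)$ and $\|RU-U\|=o_p(1)$.

**Step 2: the cross term.** By Lemma 1, $Y=\int(J\Pi B_s)\Theta_s(J\Pi^\perp B_s')^\top d\mu(s)$. By (7), (13) and (14),
$$\int\|AJ\Pi B_s\|_F^2\,d\mu=o_p(\varepsilon),\qquad\int\|AJ\Pi^\perp B_s'\|_F^2\,d\mu=O_p(1).$$
So $D=A(Y+Y^\top)A$ has norm $o_p(\sqrt\varepsilon)$. Next, Lemma 2(c), (16) and (7) give
$$\mathbb E\big(\|U^\top RJ\Pi B_s\|_F^2\,\big|\,\Pi,\Phi_0,J\big)\le\frac{C\|RJ\Pi\|_F^2}{mn}\le\frac{C\varsigma}{m\varepsilon}=o_p(1/N).$$
Since $\|(J\Pi^\perp B_s')^\top RU\|\le\|AJ\Pi^\perp B_s'\|\,\|AU\|$, the Cauchy–Schwarz inequality yields $\|U^\top RYRU\|=o_p(N^{-1/2})$.

Now $x-F_1=A^{-1}(\operatorname{sgn}R-D)A^{-1}$. When $\|D\|<1$, it follows that $F_1$ and $F_0$ have equally many eigenvalues above $x$. The Neumann series for $R_1=(x-F_1)^{-1}$ gives
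$$R_1=R+R(Y+Y^\top)R+AD_2A,\qquad\|D_2\|=o_p(\varepsilon).$$
Using Step 1 and $\|A\|\le\varepsilon^{-1/2}$, we obtain
$$U^\top R_1U=(x_0/x)I_r+o_p(\varepsilon),\qquad\|R_1U-U\|=o_p(1).\tag{17}$$

**Step 3: proof of (a).** Compare the inertias of the two Schur complements of $\begin{pmatrix}x-F_1&U\\U^\top&I_r\end{pmatrix}$. The number of eigenvalues of $F_1+UU^\top$ above $x$ equals that of $F_1$ plus the number of eigenvalues of $U^\top R_1U$ above 1.

With probability tending to 1, the first number is the same for all five values of $y$, by Lemma 3 and Step 2. The second is $r$ for $y<0$ and 0 for $y>0$, by (17). By (12), $F$ then has exactly $r$ eigenvalues within $0.6\varepsilon$ of $x_0$, and no others within $1.9\varepsilon$.

It remains to compare $x(\widehat Q)=x(F)$ with $x_0$. Lemma 1 and (6) give $\|F-F_0\|_1=O_p(1)$. This norm bounds the $\ell^1$ distance between the ordered spectra, and the summand in (2) is Lipschitz in $f_j$, uniformly in $x\ge1$. Hence $|x(F)-x_0|=O_p(1/N)=o_p(\varepsilon)$, which proves (a).

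**Step 4: proof of (b) and (c).** Take $x=x_0$. By (12) and (17),
$$(x_0-F)R_1U=U(I_r-U^\top R_1U)+o_p(\varepsilon)=o_p(\varepsilon).$$
Let $\widehat W$ contain the $r$ eigenvectors of $F$ with accepted eigenvalues. The gap found in Step 3 and (17) give $U=\widehat W\widehat W^\top U+o_p(1)$. Thus $\widehat W^\top U$ is orthogonal up to $o_p(1)$.

Since $V'=P_cV'$, Lemma 2(a) gives
$$\mathbf XV'/\sqrt n=\widetilde\Gamma\widetilde\Lambda^{1/2}+o_p(1).\tag{18}$$
We have $\|\mathcal K\|\le1$ and $\mathcal K^\top\mathbf X/\sqrt n=\{G\phi(G)\}^{1/2}$. Also, with probability tending to 1, $|\{t\phi(t)\}^{1/2}-\widetilde\lambda_j^{1/2}|\le C|t-\widetilde\lambda_j|$ for all $t\ge0$. Multiplying (18) by $\mathcal K^\top$ and using Lemma 2 therefore gives $\mathcal K^\top\widetilde\Gamma=V\Omega+o_p(1)$. The error is independent of the partition, so (6) gives $J\mathcal K^\top\widetilde\Gamma=U\Omega+o_p(1)$.

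The accepted eigenvalues tend to 1, so $\widehat\Gamma=\mathcal KJ^\top\widehat W\{I_r+o_p(1)\}$. Hence $\widetilde\Gamma^\top\widehat\Gamma=\Omega^\top U^\top\widehat W+o_p(1)$ is orthogonal up to $o_p(1)$. This proves (b).

Finally, $h$ is bounded, so (18) and (8) give $\widetilde\Gamma^\top h(\widehat S)\widetilde\Gamma=\widetilde\Lambda^{-1}+o_p(1)$. Together with (b), this proves (c). ∎

## Appendix B: Proofs of Proposition 1 and Theorem 2

Put $\theta=\lambda-1$ and fix a set $\mathcal O$ of $K$ indices. Let $(\gamma,\nu_1,\nu_2,\dots)$ be a uniform orthonormal frame. Let $Z_i\sim N(0,I_p)$ and $g_i\sim N(0,1)$ be independent. We define a null mixture over $\mathcal P_0$ and an alternative mixture over $\mathcal P_1$.

A clean observation is $Z_i$ under the null and $Z_i+\sqrt\theta\,g_i\gamma$ under the alternative. An outlier is $Z_i+\sqrt\theta\,s_i\nu_{j(i)}$, where the coefficients $s_i$ are specified below. Given the frame and the $s_i$, conditions (C1) and (C3) hold with $C_0=1$.

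The *mark* of a direction is the pair $(a,b)$ formed by the sums of its squared coefficients ($g_i^2$ or $s_i^2$) over blocks 1 and 2. Given the partition, the directions and the coefficients, $n_1\widehat S_1$ and $n_2\widehat S_2$ are independent noncentral Wishart matrices. Their noncentrality matrices are $\theta\sum a\,\nu\nu^\top$ and $\theta\sum b\,\nu\nu^\top$, where the sums run over all directions, including $\gamma$. Hence, given the partition, the law of $(\widehat S_1,\widehat S_2)$ is determined by the law of the *multiset of nonzero marks*. Under the alternative, the mark of $\gamma$ is a pair of independent $\chi^2_{n_1'}$ and $\chi^2_{n_2'}$ variables, where $n_\ell'$ is the number of clean observations in block $\ell$.

### B.1 Proof of Proposition 1

Under the alternative, give both outliers the coefficient 0. Under the null, give them a common direction and independent $s_i^2\sim\chi^2_{n/2-1}$. With probability greater than $1/2$ they fall in different blocks. In that case there is exactly one nonzero mark, and it has the same law under both mixtures. The total variation distance between the two laws of the observation is therefore at most $1/2$. ∎

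### B.2 Proof of Theorem 2

In case (ii), put $K^*=n^{2/3}$. Let $\omega=(K/K^*)^{1/2}$, which tends to infinity. Using fewer outliers if necessary, we may assume $\omega\le\log n$, so that $K=o(n)$. Relabeling the blocks, we may assume $n_1\le n/2$. The outliers have the same law under both mixtures and are of two kinds.

*Singles.* Each of $\lfloor K/2\rfloor$ outliers has its own direction and $s_i^2=n$.

*Groups.* For a scale $N\le n/2$ and an interval $\mathcal I\subset[N/4,3N/2]$, take $n_g=\lceil\omega|\mathcal I|/\sqrt N\rceil$ groups. Each group has its own direction and $\ell+1\le n/N$ members, where $\ell=\lfloor n/(2N)\rfloor$. Independently for each group, draw $\alpha$ uniformly from $\mathcal I$, and draw an independent $\beta$ from $\chi^2_{n-K}$ conditioned to exceed $3n/4$. The first $\ell$ members have $s_i^2=\alpha$, and the last has $s_i^2=\beta-\ell\alpha\ge0$.

Each single and each group is independently *active* with probability $1/2$. Inactive ones, and the unused indices of $\mathcal O$, have $s_i=0$. The scales are chosen as follows.

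- In case (i) with $K^*=N$, no groups are used.
- For the fixed design with $K^*<N$, use the scale $N$ with $\mathcal I=[N-\sqrt{\omega N},N+\sqrt{\omega N}]$. This needs $O(\omega^{3/2}n/N)$ indices.
- For the random design with $K^*<N$, use the scale $N$ with $\mathcal I=[N/4,3N/2]$. This needs $O(\omega n/\sqrt N)$ indices.
- In case (ii), use all scales $N=2^{-j}n>K/\omega$, $j\ge1$, each with $\mathcal I=[N/4,3N/2]$. This needs $O(\omega^{3/2}n/\sqrt K)$ indices.

Each of these counts is $o(K)$, so the construction fits in $\mathcal O$. Whenever $n_1>K/\omega$, some scale in use satisfies $N/2<n_1\le N$ and $N\ge\sqrt n$.

We show, uniformly in the value of $n_1$, that the two laws of the observation are at total variation distance $o(1)$, and that $\mathbb E(\widehat\gamma^\top\gamma)^2=o(1)$ under the alternative. These statements imply (3) and (4). In both cases below we use the fact that, for $M\sim\operatorname{Bin}(l,1/2)$, the laws of $M$ and $M+1$ are at distance $O(l^{-1/2})$.

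**Case 1: $n_1\le K/\omega$.** With probability $1-o(1)$, at least $K/4$ singles fall in block 2. Condition on such a partition. Let $M$ be the number of these singles that are active, so that $M\ge K/10$ with probability $1-o(1)$. It suffices to compare the alternative given $M$ with the null given $d=M+1$ active singles in block 2.

Condition on the marks, on all other directions, and on the span $\mathcal D$ of the $d$ directions concerned. Under the alternative, $\gamma$ is uniform on the unit sphere of $\mathcal D$. If its mark is $(a,b)$, these directions contribute the noncentrality matrices
$$\theta a\,\gamma\gamma^\top\qquad\text{and}\qquad\theta\{n\Pi_{\mathcal D}+(b-n)\gamma\gamma^\top\}.$$
The null corresponds to $(a,b)=(0,n)$.

We may realize these matrices by any convenient mean matrices. In block 1, give the clean columns the mean $\sqrt{\theta a}\,\gamma u^\top$, with $u$ uniform on the unit sphere of $\mathbb R^{n_1'}$. In block 2, give $d$ columns the mean $\sqrt\theta\{\sqrt n\,I_d+(\sqrt b-\sqrt n)\gamma\gamma^\top\}$, in a fixed orthonormal basis of $\mathcal D$. The alternative is then a Gaussian shift $\Upsilon_{\gamma,u}$ of the null, with
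$$\langle\Upsilon_{\gamma,u},\Upsilon_{\gamma',u'}\rangle=\theta a(\gamma^\top\gamma')(u^\top u')+\theta(\sqrt b-\sqrt n)^2(\gamma^\top\gamma')^2.$$

We apply the second moment method, as in Perry et al. (2018). The even moments of a coordinate of a uniform unit vector in $\mathbb R^l$ are at most those of $N(0,1/l)$. Hence the chi-square divergence satisfies
$$1+\chi^2=\mathbb E\exp\langle\Upsilon_{\gamma,u},\Upsilon_{\gamma',u'}\rangle\le\mathbb Ee^{t(\gamma^\top\gamma')^2}\le(1-2t/d)^{-1/2}$$
whenever $t<d/2$, where
$$t=\frac{\theta^2a^2}{2n_1'}+\theta(\sqrt b-\sqrt n)^2=O_p(n_1+1+K^2/n)=o_p(K).$$
The first term of $t$ is read as 0 if $n_1'=0$. So the total variation distance tends to 0.

For estimation, the Kullback–Leibler divergence of the shifted law from the null is $\|\Upsilon_{\gamma,u}\|_F^2/2=o_p(K)$. When the data follow the null independently of $\gamma$, we have $\mathbb E\exp\{d(\widehat\gamma^\top\gamma)^2/4\}\le\sqrt2$. The Donsker–Varadhan inequality gives, under the conditioning above,
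$$\frac d4\,\mathbb E(\widehat\gamma^\top\gamma)^2\le o_p(K)+\log\sqrt2.$$
Since the squared overlap is at most 1, its unconditional mean tends to 0.

**Case 2: $n_1>K/\omega$.** Consider the scale $N$ with $N/2<n_1\le N$, and let $w=n_1/n$. Then $1/8\le\ell w\le1/2$. Call a group of this scale *good* if exactly one of its first $\ell$ members lies in block 1 and its last member lies in block 2.

Since $\ell=o(n)$ and $n_1\to\infty$, a group is good with probability $(1+o(1))\ell w(1-w)^\ell\ge1/16-o(1)$. Two given groups are both good with $1+o(1)$ times the square of this probability. By Chebyshev's inequality, at least $n_g/32$ groups are good with probability $1-o(1)$. Note that $n_g\to\infty$.

Record marks in the form $(a,a+b)$. For an active good group this pair is $(\alpha,\beta)$, and we denote its law by $\mathsf Q$.

For the mark of $\gamma$, note that $n_1-n_1'=O_p(KN/n)=o_p(N)$, and that $KN/n=\omega^2=o(\sqrt N)$ under the fixed design. So, for all partitions outside an event of probability $o(1)$, the event $\{a\in\mathcal I,\ a+b>3n/4\}$ has conditional probability $1-o(1)$. Fix such a partition with at least $n_g/32$ good groups. Let $\mathsf P$ be the law of the mark of $\gamma$ conditioned on this event.

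Before this conditioning, $a+b\sim\chi^2_{n-K}$ is independent of $a/(a+b)\sim\operatorname{Beta}(n_1'/2,n_2'/2)$. This beta density is log-concave with standard deviation of order $\sqrt N/n$, so it is at most $Cn/\sqrt N$. Hence
$$\varrho:=d\mathsf P/d\mathsf Q\le C|\mathcal I|/\sqrt N\le Cn_g/\omega.$$

Let $M$ be the number of active good groups, so that $M\ge n_g/100$ with probability $1-o(1)$. The marks of the singles and of all other groups are independent of these, and they have the same law under both mixtures. It therefore suffices to compare $M$ draws from $\mathsf Q$ together with one draw from $\mathsf P$, listed in random order, with $d=M+1$ draws from $\mathsf Q$.

The likelihood ratio is $\bar\varrho=d^{-1}\sum_{j\le d}\varrho_j$, where $\varrho_j$ is the value of $\varrho$ at the $j$th mark. Under $\mathsf Q^{\otimes d}$ it has mean 1 and variance at most $\|\varrho\|_\infty/d\le C/\omega$. So the total variation distance tends to 0.

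For estimation, reveal the $d$ marks with their directions, in random order, together with all other marks and directions. The observation then carries no further information on which direction is $\gamma$. The $j$th direction is $\gamma$ with posterior probability $\varrho_j/(d\bar\varrho)$. Since the directions are orthonormal, and since $\mathbb E(1/\bar\varrho)\le1$ under the alternative,
$$\mathbb E(\widehat\gamma^\top\gamma)^2\le\mathbb E\max_j\frac{\varrho_j}{d\bar\varrho}+o(1)\le\frac C\omega+o(1).$$
This completes the proof. ∎
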